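# Business Process Partial Compliance with Respect to a Fixed Set of Conditional Obligations: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we classify the complexity of deciding whether a structured business process model has an execution complying with a fixed set of achievement and maintenance obligations without compensations. We cover two settings: obligations over literals that are triggered by tasks, with any fixed repertoire of annotations, and obligations over propositional formulae that are global or triggered by states, with unrestricted annotations. In both, one decidable condition separates two cases. Either the problem takes linear time, even for models with loops, or it is **NP**-complete for acyclic models and **PSPACE**-complete for models with loops. The second case already occurs for a single conditional obligation over literals. This settles **1L-**, the one variant left open in the complexity map of Colombo Tosatto, Governatori and van Beest.

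## 1 Introduction

An organisation that describes its work by a process model can ask whether every execution respects a regulation, which is *full compliance*. It can also ask whether the work can be carried out lawfully at all, which is *partial compliance*.

Both problems are hard in general [7]. For full compliance of acyclic structured models, Colombo Tosatto et al. [5] give a polynomial algorithm when the obligations are expressed by literals. Partial compliance has been studied in eight variants: one or many obligations, global or conditional, over literals or formulae. One variant is in **P** [8] and six are **NP**-complete [4,7]. The remaining variant **1L-**, a single conditional obligation over literals, is left open in [6]. These results treat the regulation as part of the input, so they do not say which regulations are hard to check.

In this paper, we fix the regulatory framework and determine the complexity of partial compliance for each framework. We do so for task-triggered literal obligations, as in [5], with any fixed repertoire of annotations. We also do so for state-triggered and global obligations over formulae, as in [6], with unrestricted annotations. The problem is either solvable in linear time, loops included, or it is **NP**-complete without loops and **PSPACE**-complete with them. In particular, **1L-** is **NP**-complete, even for a fixed obligation and models without choices.

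The closest earlier classification is that of Amarilli and Paperman [1], who ask whether given words have an interleaving in a fixed regular language. They prove hardness for languages such as $(ab)^*$ and tractability for unions of monomials. They also prove a dichotomy for counter-free semiautomata when tasks carry indivisible words and the input chooses the initial and final states. Their hard languages rely on one task being unable to serve two others. Compliance is different, because repeating a task is harmless and one fulfilment serves every waiting branch at once.

Our approach uses this shared fulfilment as a *clock*. If a framework has a clock, it can force parallel branches to advance in lock-step. If it has none, a compliant execution can be rearranged into boundedly many left-to-right passes over the model. The hardness proofs draw on the copycat argument for shared memory [9], on tight schedules with minimum delays [15], and on storing information in the lag between interleaved words [2]. The algorithm combines the bottom-up aggregation of [5] with round-by-round summaries in the style of Lal and Reps [13].

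Section 2 defines the problem, and Section 3 introduces clocks and states the dichotomy. Sections 4 and 5 treat frameworks with and without a clock, and Section 6 concludes. The proofs are in the appendices.

## 2 Proving Partial Compliance

We first describe the process models and then the regulations. We write $\mathrm{alph}(w)$ for the set of letters of a word $w$. A *factor* of a word is contiguous, while a *subsequence* need not be.

### 2.1 Structured Business Processes

Let $X$ be the finite set of atoms mentioned by the framework. Other atoms can be deleted from the model. Let $A$ be the set of consistent sets of literals over $X$. Its elements serve both as *annotations* and as *states*. The *domain* of a state is the set of atoms it mentions.

**Definition 1 (State Update).** Let $\sigma\oplus\alpha=(\sigma\setminus\{\bar l: l\in\alpha\})\cup\alpha$. A word $\alpha_1\cdots\alpha_n$ over $A$ *produces* the states $\sigma_i=\sigma_{i-1}\oplus\alpha_i$, for $1\le i\le n$, where $\sigma_0=\emptyset$.

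**Definition 2 (Process Block).** A block is an annotated task, the empty block, or one of $\mathsf{SEQ}(B_1,B_2)$, $\mathsf{XOR}(B_1,B_2)$, $\mathsf{AND}(B_1,B_2)$ and $\mathsf{LOOP}(B_1)$. Larger arities are abbreviations. A *model* is a block $\mathsf{SEQ}(\mathsf{start},B,\mathsf{end})$, where $\mathsf{start}$ and $\mathsf{end}$ are annotated like any other task. It is *acyclic* if it contains no $\mathsf{LOOP}$.

**Definition 3 (Resolutions and Executions).** A *resolution* of a block is obtained by recursively replacing each $\mathsf{XOR}$ by one of its children, and each $\mathsf{LOOP}$ by a sequence of zero or more copies of its child. In a resolution, $\mathsf{SEQ}(B_1,B_2)$ makes every task of $B_1$ precede every task of $B_2$. An *execution* is a linear extension of this partial order. We also read an execution as its word of annotations.

### 2.2 Regulatory Framework

A *condition* is a set of states. A literal denotes the states containing it. A formula denotes the states satisfying it, under any fixed convention for undefined atoms.

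**Definition 4 (Conditional Obligation).** An obligation is an *achievement* $\mathcal O^a\langle r,t,d\rangle$ or a *maintenance* $\mathcal O^m\langle r,t,d\rangle$, with requirement $r$, trigger $t$ and deadline $d$. Its *trigger positions* in a word are:

- the positions $i$ with $t\in\alpha_i$, if it is *task-triggered*;
- the positions $i$ with $\sigma_i\models t$, if it is *state-triggered*;
- position 1 only, if it is *global*.

Its *good* and *bad* states are the following disjoint sets.

| Type | Good | Bad |
|---|---|---|
| Achievement | $r$ holds | $d$ holds and $r$ does not |
| Maintenance | $r$ and $d$ hold | $r$ does not hold |

**Definition 5 (Violation).** An obligation is *pending* after position $j$ if it has a trigger position $i\le j$ such that none of $\sigma_i,\dots,\sigma_j$ is good. It is *violated* if it is pending after a position whose state is bad, or if it is an achievement and is pending at the end. A word *complies* with a *framework*, that is, a finite set of obligations, if it violates none of them.

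This is the usual semantics, with the last state counting as a deadline as in [6].

**Definition 6 (Partial Compliance).** Fix a framework and a *repertoire* $R\subseteq A$. The partial compliance problem asks whether a given model with annotations in $R$ has a compliant execution. We consider two settings.

- **Literal setting.** All obligations are task-triggered, their elements are literals, and $R$ is arbitrary.
- **Formula setting.** All obligations are state-triggered or global, their elements are arbitrary conditions, and $R=A$.

Throughout, $L\subseteq R^*$ is the set of compliant words. It is recognised by a deterministic finite automaton, the *monitor*. Apart from a separate initial configuration and a rejecting sink, a configuration of the monitor consists of the current state and the set of pending obligations. Repeating a task immediately leaves the configuration unchanged, so
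$$u\alpha v\in L\ \Longrightarrow\ u\alpha\alpha v\in L.\tag{D}$$

## 3 Clocks

Some groups of tasks can be repeated indefinitely only with recurring help from other tasks. This property decides the complexity.

**Definition 7 (Clock).** Let $u,v\in R^*$ and $C\subseteq R$. A *cycle* of $(u,v,C)$ is a nonempty word $w\in C^*$ for which there are $x,x'\in C^*$ with $uxw^nx'v\in L$ for all $n\ge0$.

A *clock* is a tuple $(u,v,C,F)$ with $\emptyset\ne F\subseteq C$ such that some cycle $w$ of $(u,v,C)$ has $\mathrm{alph}(w)\supseteq F$, but none has $\mathrm{alph}(w)=F$.

We often use the fact that if $\mathrm{alph}(w)=\{a,b\}$, possibly with $a=b$, then $ab$ is a factor of $ww$.

*Example 1.* Take one obligation $\langle r,t,d\rangle$ over three distinct atoms, of either type, triggered by tasks or by states. Let
$$a=\{r\},\quad b=\{t\},\quad c=\{\neg r,\neg t\},\quad u=\{\neg r,\neg t,d\},\quad v=\{d\}.$$
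For $y\in\{a,b,c\}^*$, the deadline holds throughout $uyv$. Hence $uyv$ complies exactly when every $b$ is preceded by an $a$ with no $c$ in between. The word $abc$ is a cycle. No cycle has alphabet $\{b,c\}$, because the factor $cb$ is a violation. So $F=\{b,c\}$ gives a clock.

**Theorem 1 (Dichotomy).** *Fix a framework and a repertoire in the literal setting or in the formula setting.*

1. *If there is no clock, partial compliance is decidable in time linear in the size of the model, even with loops.*
2. *If there is a clock, partial compliance is **NP**-complete for acyclic models and **PSPACE**-complete for models with loops. Both bounds hold with a single $\mathsf{AND}$ block of unbounded arity, and the first holds without $\mathsf{XOR}$.*

*It is decidable from the framework and the repertoire which case applies.*

*Example 2.* Consider a global maintenance obligation with a satisfiable requirement $\varphi$ and deadline *false*, reading undefined atoms as false.

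If $\varphi$ is equivalent to a conjunction of literals, compliance constrains the first annotation and forbids certain later ones. The letters of a cycle can then be repeated in any order, so there is no clock.

Otherwise, there are total satisfying states $\sigma,\sigma'$ and a literal $l\in\sigma'$ such that $\sigma\oplus\{l\}$ falsifies $\varphi$. Take $u=v=\sigma$ and $C=\{\sigma,\sigma',\{l\}\}$. The word $\sigma\sigma'\{l\}$ is a cycle and the factor $\sigma\{l\}$ is a violation, so $F=\{\sigma,\{l\}\}$ gives a clock. Thus even the fixed invariant $p\vee q$ is hard.

When there is no clock, we use the following immediate consequence of Definition 7.

**Lemma 1 (Restriction).** *Suppose there is no clock, $uw^nv\in L$ for all $n\ge0$, and $\emptyset\ne F\subseteq\mathrm{alph}(w)$. Then there are words $x,x'$ over $\mathrm{alph}(w)$, and a word $w'$ with $\mathrm{alph}(w')=F$, such that $ux(w')^nx'v\in L$ for all $n\ge0$.*

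## 4 Frameworks with a Clock: *Timetables*

In this section we assume that there is a clock. The lower bounds use only this assumption, the regularity of $L$, and property (D).

### 4.1 Measuring Time

We measure time by counting the tasks outside $F$. A cycle that uses these tasks as economically as possible gives a speed limit for all compliant executions.

**Lemma 2 (Calibration).** *There are nonempty words $U,V,W,Z\in R^*$ and a nonnegative weight $\mu$ on letters, extended additively to words, such that:*

1. *$\mu(W)=1$, $\mu(Z)=0$, and $Z$ is a subsequence of $W$;*
2. *$UW^nV\in L$ for all $n\ge0$;*
3. *if $y$ is a word over $\mathrm{alph}(W)$ and $UyV\in L$, then every factor of $y$ having $Z^m$ as a subsequence has weight at least $m-\frac13$.*

**Definition 8 (Timetable).** A *timetable* is a word over the symbols $\mathsf w$ (work) and $\mathsf z$ (rest). Let $h$ be the morphism with $h(\mathsf w)=W$ and $h(\mathsf z)=Z$. Reading words as sequences of tasks, define
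$$P(x_1,\dots,x_n)=\mathsf{SEQ}\bigl(U,\ \mathsf{AND}(h(x_1),\dots,h(x_n)),\ V\bigr).$$
In an execution $UyV$, a *moment* is a prefix of $y$, and its *time* is its weight.

Each work symbol contributes exactly one unit of time, however its tasks are interleaved with others. Rest symbols contribute nothing.

**Lemma 3 (Timing).**

1. *Suppose there are an integer $N$ and integer shifts $\chi_i\ge0$ with $\chi_i+|x_i|\le N$, such that for each $k\in\{1,\dots,N\}$ exactly one $x_i$ has $\mathsf w$ at position $k-\chi_i$. Then $P(x_1,\dots,x_n)$ has a compliant execution.*
2. *In a compliant execution of $P(x_1,\dots,x_n)$, if one branch executes $m$ entire symbols between two moments, their times differ by at least $m-\frac13$.*

The error in the second statement does not grow with $m$. This allows branches to stay synchronised through exponentially long executions.

### 4.2 Computational Complexity

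Without choices, a branch can store information in how far it lags behind the clock. With choices and loops, branches can exchange information by selecting the slots in which they work.

**Theorem 2.** *If there is a clock, partial compliance is **NP**-hard for models of the form $P(x_1,\dots,x_n)$.*

**Theorem 3.** *If there is a clock, partial compliance is **PSPACE**-hard for models with loops and a single $\mathsf{AND}$ block.*

**Corollary 1 (Variant 1L-).** *Partial compliance with one conditional obligation over literals is **NP**-complete for acyclic models and **PSPACE**-complete for models with loops. This holds for a fixed obligation over three distinct atoms, of either type, triggered by tasks or by states. It also holds under the assumptions of [5] that $\mathsf{start}$ carries $\neg r$ and $\mathsf{end}$ carries $d$.*

Example 1 also has a reading in terms of shared memory, where testing sequential consistency is known to be **NP**-complete [11], even for one location holding many values [3].

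**Corollary 2.** *Consider threads that share one bit $x$, initially 0, and use only the instructions $x:=0$, $x:=1$ and "wait until $x=1$". Deciding whether all threads can finish is **NP**-complete for straight-line threads, and **PSPACE**-complete for threads with nondeterministic choice and iteration.*

## 5 Frameworks without a Clock: *Sweep Evaluation*

We first give an algorithm that searches executions of a restricted shape. We then show, in each setting, that these executions suffice when there is no clock.

### 5.1 Classifications and Aggregations

The left-to-right order of the tasks of a resolution is one of its executions.

**Definition 9 (Sweeps).** A *descent* of an execution is a pair of consecutive tasks that is out of left-to-right order. We say that *$k$ sweeps suffice* if every resolution with annotations in $R$ that has a compliant execution has one with fewer than $k$ descents.

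The two tasks of a descent are incomparable, so swapping them gives another execution. Consequently, so does sorting any factor into left-to-right order.

A *$k$-labelling* of a resolution gives each task a label in $\{1,\dots,k\}$, weakly increasing along the precedence order. Let $M$ be the finite monoid of transformations that words induce on the configurations of the monitor.

**Definition 10 (Classification).** The *class* of a $k$-labelling is $(I,m_1,\dots,m_k)$. Here $I$ is the set of labels used, and $m_j\in M$ is induced by the tasks labelled $j$, read from left to right. The classification $\mathsf{cl}(B)$ is the set of classes of all $k$-labellings of all resolutions of $B$.

Define the product of two classes by
$$(I,m_1,\dots,m_k)\cdot(I',m_1',\dots,m_k')=(I\cup I',m_1m_1',\dots,m_km_k').$$
Call the product *ordered* if $i\le i'$ for all $i\in I$ and $i'\in I'$. The empty block has the single class $(\emptyset,1,\dots,1)$, and a task has one class for each label. The other blocks are aggregated as follows.

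| Block | Classification |
|---|---|
| $\mathsf{XOR}(B_1,B_2)$ | $\mathsf{cl}(B_1)\cup\mathsf{cl}(B_2)$ |
| $\mathsf{AND}(B_1,B_2)$ | all products of a class of $B_1$ and a class of $B_2$ |
| $\mathsf{SEQ}(B_1,B_2)$ | all ordered products of a class of $B_1$ and a class of $B_2$ |
| $\mathsf{LOOP}(B_1)$ | the least set containing $(\emptyset,1,\dots,1)$ and closed under ordered products with $\mathsf{cl}(B_1)$ on the right |

**Theorem 4 (Sweep Evaluation).** *If $k$ sweeps suffice for some constant $k$, partial compliance is decidable in linear time, even with loops.*

### 5.2 The Literal Setting

Violations of literal obligations have short witnesses, the failure $\Delta$-constraints of [5]. We need a precise description of their shape.

**Definition 11 (Simple Pattern).** A *pattern* is a language $A_0^*a_1A_1^*\cdots a_mA_m^*$, with *marks* $a_i\in R$ and *gaps* $A_i\subseteq R$. Its *core* is $a_1A_1^*\cdots A_{m-1}^*a_m$. The pattern and its core are *simple* if $1\le m\le2$, or if $m=3$ and
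$$\{a_2,a_3\}\subseteq A_1\quad\text{or}\quad\{a_1,a_2\}\subseteq A_2.$$

**Lemma 4 (Failure Patterns).** *In the literal setting, $R^*\setminus L$ is a union of simple patterns.*

Without a clock, any simple core can be forced to occur in place of a cycle containing its marks.

**Lemma 5 (Forcing).** *Suppose there is no clock and $uw^nv\in L$ for all $n\ge0$. For every simple core with marks in $\mathrm{alph}(w)$, there is a word $y$ over $\mathrm{alph}(w)$ that has a factor in the core and satisfies $uyv\in L$.*

**Theorem 5.** *In the literal setting, if there is no clock, then $k$ sweeps suffice for some constant $k$.*

### 5.3 The Formula Setting

In this subsection we work in the formula setting and assume that there is no clock.

Compliance now depends only on the sequence of states. Moreover, $\sigma\oplus\sigma'=\sigma'$ whenever $\sigma$ and $\sigma'$ have the same domain. Thus, after a word ending in a state with domain $Y$, any word of states with domain $Y$ produces itself.

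**Definition 12 (Conflicts and Cubes).** A state *opens* a state-triggered obligation if it satisfies the trigger and is not good. No state opens a global obligation. Let $D$ be a nonempty set of states with a common domain $Y$.

- $D$ is *conflict-free* if no obligation has both an opening state and a bad state in $D$. The two states may coincide.
- $D$ is *repeatable*, with witness $(u,w,v)$, if $u$ is nonempty and ends in a state with domain $Y$, $\mathrm{alph}(w)=D$, and $uw^nv\in L$ for all $n\ge0$.
- A *mixture* of $D$ is a state $\sigma\oplus\alpha$, where $\sigma\in D$ and $\alpha\subseteq\sigma'$ for some $\sigma'\in D$.
- The *cube* of $D$ consists of the states with domain $Y$ all of whose literals occur in states of $D$.

Swapping two adjacent tasks produces mixtures, and arbitrary reordering stays within a cube. The next lemmas control both effects.

**Lemma 6 (Mixing).** *Let $D$ be repeatable with witness $(u,w,v)$, and let $\tau$ be a mixture of $D$. Then $uwywv\in L$ for some word $y$ over $D\cup\{\tau\}$ containing $\tau$.*

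**Lemma 7 (Cubes).** *The cube of a repeatable set is conflict-free.*

**Lemma 8 (Sorting).** *Let $uyv$ be a compliant execution of a resolution, with $u$ nonempty. Suppose a conflict-free set $K$ contains the state after $u$ and is closed under updates by the letters of $y$. Then $y$ has a reordering $y'$ such that:*

1. *$uy'v$ is a compliant execution of the same resolution;*
2. *$uy'$ and $uy$ end in the same state;*
3. *the number of descents in $y'$ is bounded by a constant depending only on the framework.*

**Theorem 6.** *In the formula setting, if there is no clock, then $k$ sweeps suffice for some constant $k$.*

## 6 Conclusion

For a fixed framework in the literal or the formula setting, the complexity of partial compliance is determined by one decidable property.

**With a clock.** The problem is **NP**-complete for acyclic models, already for parallel sequences of tasks, and **PSPACE**-complete with loops.

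**Without a clock.** Boundedly many sweeps suffice, and one bottom-up pass decides the problem in linear time. The constant depends on the framework and can be very large.

A single conditional obligation over three distinct atoms has a clock when annotations are unrestricted. The restriction to literals that makes full compliance polynomial in [5] therefore does not do the same for partial compliance, unless **P** = **NP**.

The lower bounds apply to every regular rule that satisfies (D) and has a clock. We have not shown that the absence of a clock gives tractability for obligations with compensations, or for state triggers with a restricted repertoire.

## A Timetables

### A.1 Measuring Time

**Proof of Lemma 2.** Let $(u,v,C,F)$ be a clock, and let $z=z_0\cdots z_{f-1}$ list the letters of $F$.

1. Restrict the monitor to the letters of $C$. Start it in the configuration reached by $u$, and make a configuration final if $v$ is accepted from it. Delete the configurations that lie on no accepting path. The resulting automaton $\mathcal A(u,v,C)$ accepts $\{y\in C^*:uyv\in L\}$. Every nonempty closed walk in it is labelled by a cycle of $(u,v,C)$. Conversely, some power of every cycle labels a closed walk.

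2. Form a directed multigraph on the pairs $(q,i)$, with $q$ a configuration of $\mathcal A(u,v,C)$ and $i\in\mathbb Z_f$. A transition $q\xrightarrow{a}q'$ gives an edge $(q,i)\to(q',i)$ of *gain* 0. If $a=z_i$, it also gives an edge $(q,i)\to(q',i+1)$ of gain 1. An edge has *cost* 1 if $a\notin F$, and cost 0 otherwise. Let $N$ be the number of vertices.

3. Some cycle contains all letters of $F$, so a suitable power of it labels a closed walk of positive gain. Every closed walk of positive gain reads all letters of $F$. By the definition of a clock, its cost is therefore positive.

4. Among the simple closed walks of positive gain, choose one minimising cost divided by gain. Rotate it to start at a vertex $(q,0)$. Let its label be $w$, its cost $p>0$, and its gain $gf$, where $g\ge1$ is an integer. Then $z^g$ is a subsequence of $w$. Choose $x,x'\in C^*$ with $uxw^nx'v\in L$ for all $n\ge0$.

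5. Put $K=3N$ and
$$U=uxw,\qquad V=wx'v,\qquad W=w^K,\qquad Z=z^{gK}.$$
Give weight 0 to the letters of $F$ and weight $1/(pK)$ to all others. Statements 1 and 2 follow.

6. A factor as in statement 3 labels a walk of gain $mgKf$. Decompose this walk into simple closed walks and a path with fewer than $N$ edges. By step 4, its cost is at least
$$\frac{p}{gf}(mgKf-N)\ \ge\ pK\left(m-\tfrac13\right).$$
Dividing by $pK$ gives statement 3. ∎

**Proof of Lemma 3.**

1. Fix an embedding of $Z$ into $W$. For $k=1,\dots,N$, let each branch $i$ execute its symbol at position $k-\chi_i$, if that position exists. Exactly one branch works, and it executes $W$. Each resting branch executes each letter of $Z$ immediately after the matching letter of $W$, or after another copy of that letter. The result is obtained from $UW^NV$ by duplicating letters, so it complies by (D).

2. Both $h(\mathsf w)$ and $h(\mathsf z)$ have $Z$ as a subsequence. The factor between the two moments thus has $Z^m$ as a subsequence, and Lemma 2 applies. ∎

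### A.2 Acyclic Models

**Proof of Theorem 2.** We reduce from 3-colourability of simple graphs, which is **NP**-complete [10].

For every vertex or edge $e$ of the graph, create three branches $e^0,e^1,e^2$. List triples of branches $T_1,\dots,T_B$, called *teams*, in three groups:

- first, $\{e^0,e^1,e^2\}$ for every vertex or edge $e$;
- next, $\{p^0,q^0,e^0\}$ for every edge $e=pq$;
- last, the first group again.

The graph is 3-colourable exactly when the branches can be coloured with $0,1,2$ so that every team receives all three colours.

Give each branch a timetable of length $3B-2$. It has $\mathsf w$ at position $3b-2$ whenever the branch belongs to $T_b$, and $\mathsf z$ everywhere else. The resulting model has polynomial size.

**Completeness.** Given such a colouring, use the colours as shifts. Team $T_b$ then works once in each of the slots $3b-2$, $3b-1$ and $3b$. Lemma 3(1) applies with $N=3B$.

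**Soundness.** Fix a compliant execution. Call an occurrence of $\mathsf w$ a *job*, so that each team has three jobs. For a job $j$, let $S(j)$ be the time just before its first task and $E(j)$ the time just after its last task. Let $s(j)$ and $f(j)$ be the numbers of jobs of its team that start before it and finish before it, respectively. Within each team, both $s$ and $f$ take the values $0,1,2$.

1. A job $j$ of $T_b$ is preceded by $3b-3$ symbols on its branch. Hence $S(j)\ge3b-3-\frac13$.

2. No job of a later team starts before all jobs of $T_b$ have started. Otherwise, the first such job would start when at most $3b-1$ jobs had started, and so at a time at most $3b-1$. This contradicts step 1. Therefore, for every job $j$ of $T_b$,
$$S(j)\le 3b-3+s(j).$$

3. The $f(j)+1$ jobs of $T_b$ that finish no later than $j$ all start at a time at least $3b-3-\frac13$. Each contributes one unit, so
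$$E(j)\ge3b-2+f(j)-\tfrac13.$$

4. Let $j'$ be a later job on the same branch, belonging to $T_{b'}$. There are $3(b'-b)-1$ symbols between $j$ and $j'$. From steps 2 and 3 and Lemma 3(2),
$$3b'-3+s(j')\ \ge\ S(j')\ \ge\ E(j)+3(b'-b)-1-\tfrac13\ \ge\ 3b'-3+f(j)-\tfrac23.$$
Since $s$ and $f$ are integers, $s(j')\ge f(j)$.

5. Every branch has exactly one job in the first group and one in the last. The sum of $f$ over the first group equals the sum of $s$ over the last. By step 4, on each branch the value of $f$ at its first job equals the value of $s$ at its last job. Take this value as the colour $\chi$ of the branch. Teams in the first and last groups receive all three colours.

6. For a job $j$ of the middle group, on a branch of colour $\chi$, step 4 gives $s(j)\ge\chi\ge f(j)$. Both $s$ and $f$ sum to 3 over its team, so $s(j)=\chi$. This team also receives all three colours. ∎

### A.3 Models with Loops

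**Proof of Theorem 3.** Deciding whether given regular expressions $E_0,\dots,E_{n-1}$ have a common word is **PSPACE**-complete [12,14]. A fixed-length code reduces the alphabet to $\{0,1\}$, and we may assume $n\ge2$.

A *round* has $2n$ slots, indexed by $\mathbb Z_n\times\{0,1\}$ in a fixed order. For a bit $b$, let $\phi_i(b)$ be the timetable of one round that works exactly in the slots $(i,b)$ and $(i-1,1-b)$. Extend $\phi_i$ to a morphism.

Suppose each branch $i$ follows $\phi_i(b_i)$. Branch $i$ works in slot $(i,c)$ when $b_i=c$, branch $i+1$ works in it when $b_{i+1}\ne c$, and no other branch works in it. So every slot has exactly one worker if and only if all the bits $b_i$ are equal.

Obtain a block $B_i$ from $E_i$ by replacing each bit $b$ with $h(\phi_i(b))$. Read concatenation, union and star as $\mathsf{SEQ}$, $\mathsf{XOR}$ and $\mathsf{LOOP}$. The model is
$$\mathsf{SEQ}(U,\mathsf{AND}(B_0,\dots,B_{n-1}),V),$$
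and it has polynomial size.

**Completeness.** If $y$ is a common word, apply Lemma 3(1) to the timetables $\phi_i(y)$ with all shifts zero.

**Soundness.** Fix a compliant execution. In it, branch $i$ follows $\phi_i(y_i)$ for some word $y_i$ of $E_i$. Let $m=\max_i|y_i|$ and $N=2nm$.

1. The total time is $2\sum_i|y_i|$. By Lemma 3(2), applied to a longest branch, it is at least $N-\frac13$. Hence all the $y_i$ have length $m$, and the total time is $N$.

2. Apply Lemma 3(2) to the first $k$ symbols of a branch and to its last $N-k$ symbols. It follows that every branch finishes its $k$-th symbol at a time in $[k-\frac13,k+\frac13]$.

3. Let $n_k$ be the number of work symbols at positions at most $k$, over all branches. When the first branch finishes its $k$-th symbol, no branch has begun a later symbol, so the time is at most $n_k$. When the last branch finishes its $k$-th symbol, the time is at least $n_k$.

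4. By steps 2 and 3, $k-\frac13\le n_k\le k+\frac13$. Thus $n_k=k$ for all $k\le N$, and every slot has exactly one worker. The words $y_i$ are therefore equal. ∎

**Proof of Corollaries 1 and 2.** Use the letters of Example 1 and take
$$U=u,\qquad V=v,\qquad W=(abc)^3,\qquad Z=(bc)^3.$$
Give $a$ weight $\frac13$ and all other letters weight 0. For $m\ge1$, a factor having $Z^m$ as a subsequence contains $3m-1$ disjoint stretches from a $c$ to a $b$. In a compliant word, each stretch contains an $a$. These words therefore satisfy Lemma 2, and both reductions apply with the stated $\mathsf{start}$ and $\mathsf{end}$ tasks.

For Corollary 2, read $a$ as $x:=1$, $c$ as $x:=0$, and $b$ as the waiting instruction. The upper bounds are proved in Appendix C. ∎

## B Sweep Evaluation

### B.1 Aggregations

**Proof of Theorem 4.**

1. Given a $k$-labelling, list the tasks by increasing label, and from left to right within a label. This respects precedence, so it is an execution, and it induces $m_1\cdots m_k$. Conversely, cutting an execution with fewer than $k$ descents at its descents gives a $k$-labelling that yields this execution.

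2. Since $k$ sweeps suffice, a model is partially compliant exactly when it has a class for which $m_1\cdots m_k$ sends the initial configuration to an accepting one.

3. A labelling of a resolution of $\mathsf{AND}(B_1,B_2)$ is an arbitrary pair of labellings of resolutions of its children. For $\mathsf{SEQ}$, every label on the left must also be at most every label on the right. In both cases the class is the product of the two classes. The rules for $\mathsf{XOR}$ and $\mathsf{LOOP}$ follow from Definition 3.

4. The number of classes is independent of the model. Each aggregation is thus a lookup in a fixed finite table, and one bottom-up pass takes linear time. ∎

### B.2 The Literal Setting

**Proof of Lemma 4.** Suppose a literal $l$ is absent from $\sigma_i,\dots,\sigma_j$. Then there is an *origin* $e\le i$ of this absence: either $e=0$ or $\bar l\in\alpha_e$, and no annotation at a position in $[e,j]$ contains $l$. Indeed, take $e=0$ if no annotation up to $j$ contains $l$. Otherwise, take the position that removes $l$ after its last such occurrence. Conversely, the conditions on an origin force $l$ to be absent from $\sigma_e,\dots,\sigma_j$.

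Given a violating word, we mark at most three positions and prohibit some literals on intervals delimited by the marks or by the ends of the word. Position 0 is never marked, and marks may coincide. The pattern keeps the marked letters and allows in each gap every letter that respects the prohibitions there. In each case below, the marks and prohibitions alone imply a violation. So the pattern contains the given word and is disjoint from $L$.

**Achievement.** There are a trigger position $i$ and a position $j\ge i$ such that $r$ is absent from $\sigma_i,\dots,\sigma_j$, and either $j$ is last or $d\in\sigma_j$. Let $e$ be an origin of this absence.

1. If $j$ is last, mark $e$ and $i$, and prohibit $r$ from $e$ onwards.
2. Otherwise, let $p\le j$ be the last position with $d\in\alpha_p$. If $p\ge i$, mark $e,i,p$ and prohibit $r$ on $[e,p]$.
3. If instead $p<i$, mark $e,p,i$, prohibit $r$ on $[e,i]$, and prohibit $\bar d$ on $[p,i]$. The state at the trigger position is then bad.

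When there are three distinct marks, the gap $A_1$ prohibits a single literal. That literal is prohibited up to and including the third mark, so $a_2,a_3\in A_1$.

**Maintenance.** There are a trigger position $i$ and a position $j\ge i$ such that $r\notin\sigma_j$, while $\sigma_i,\dots,\sigma_{j-1}$ contain $r$ and not $d$.

1. If $j=i$, let $e$ be an origin of the absence of $r$ from $\sigma_i$. Mark $e$ and $i$, and prohibit $r$ on $[e,i]$.
2. If $j>i$, then $\bar r\in\alpha_j$. Let $e$ be an origin of the absence of $d$ from $\sigma_i,\dots,\sigma_{j-1}$. Mark $e,i,j$ and prohibit $d$ on $[e,j-1]$.

When there are three distinct marks, $A_2$ prohibits only $d$, and $a_1,a_2\in A_2$. ∎

**Proof of Lemma 5.** We distinguish the number of marks.

1. For one mark, take $y=w$.

2. For two marks, apply Lemma 1 with $F=\{a_1,a_2\}$ and take $y=xw'w'x'$. This word has the factor $a_1a_2$.

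3. For three marks with $a_2,a_3\in A_1$, apply Lemma 1 with $F=\{a_1,a_2,a_3\}$. This gives $uxw_1^nx'v\in L$ for all $n$. Apply step 2 to the cycle $w_1$, the prefix $uxw_1$, the suffix $x'v$ and the letters $a_2,a_3$. We obtain $uxw_1y_1x'v\in L$, where $y_1$ is over $\{a_1,a_2,a_3\}$ and has the factor $a_2a_3$. In $w_1y_1$, take the last $a_1$ before this factor, which exists because $w_1$ contains $a_1$. The letters in between belong to $\{a_2,a_3\}\subseteq A_1$, so we have a factor in the core.

4. The case $a_1,a_2\in A_2$ is symmetric, with the extra copy of $w_1$ placed in the suffix. ∎

**Proof of Theorem 5.** Take a compliant execution of a resolution with as few descents as possible. We show that a sufficiently large number of descents is contradictory, with a threshold depending only on the monitor and on $R$.

1. Cut the execution into many pieces, each containing at least three descents. Colour each pair of cut points by their two monitor configurations and by the set of letters between them. Ramsey's theorem gives ten cut points all of whose pairs have the same colour. They delimit consecutive factors $y_1,\dots,y_9$ with a common alphabet $C$, and the configuration is the same at all ten points.

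2. Sort $y_5$ into left-to-right order. This removes at least three descents and creates at most two. By minimality, the new execution does not comply. By Lemma 4, it matches a simple pattern disjoint from $L$. Fix such a match.

3. There are at most three marks. So some $y_a$ with $a\le4$ and some $y_b$ with $b\ge6$ contain no mark. The gaps containing them allow all letters of $C$. Let $u$ be the prefix before $y_a$ and $v$ the suffix after $y_b$. By step 1, $uy_a^nv\in L$ for all $n\ge0$.

4. If no mark lies between $y_a$ and $y_b$, then $uv$ matches the pattern. This contradicts step 3.

5. Otherwise, the marks between $y_a$ and $y_b$, with the gaps between those marks, form a simple core with marks in $C$. Lemma 5 gives $y\in C^*$ that has a factor in this core and satisfies $uyv\in L$. The two surrounding gaps allow all of $C$, so $uyv$ matches the pattern. This is again a contradiction. ∎

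### B.3 The Formula Setting

From the second position onwards, a good state ends the pending status of an obligation, an opening state sets it, and every other state preserves it.

**Lemma 9 (Repetition).** *Let $usv\in L$, where $u$ is nonempty and ends in a state with domain $Y$, and $s$ is a nonempty word of states with domain $Y$. Suppose $s$ contains no bad state for any obligation that is pending after $us$ but not after $u$. Then $us^nv\in L$ for all $n\ge1$.*

*Proof.* For each obligation, reading $s$ either determines the pending status regardless of its earlier value, or preserves it. So all the words $us^n$ with $n\ge1$ end with the same state and the same pending obligations. A later copy of $s$ could cause a violation that the first copy does not only for an obligation pending after $us$ but not after $u$. The hypothesis excludes this. ∎

**Proof of Lemma 6.** Write $\tau=\sigma\oplus\alpha$, with $\sigma,\sigma'\in D$ and $\alpha\subseteq\sigma'$.

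1. Apply Lemma 1 with the prefix $uw$, the suffix $wv$ and $F=\{\sigma,\sigma'\}$. This gives $x,x'\in D^*$ and a word $w_1$ with alphabet $\{\sigma,\sigma'\}$ such that $uwxw_1^nx'wv\in L$ for all $n$.

2. Obtain $w_2$ from $w_1$ by inserting $\alpha$ after an occurrence of $\sigma'$. The insertion only repeats a state, so $uwxw_1w_2^nx'wv\in L$ for all $n$.

3. Apply Lemma 1 to $w_2$ with $F=\{\sigma,\alpha\}$, and take two copies of the resulting cycle. We obtain $uwxw_1y_0x'wv\in L$, where $y_0$ is over $\{\sigma,\sigma',\alpha\}$ and has the factor $\sigma\alpha$.

4. The state before $y_0$ is $\sigma$ or $\sigma'$. Since $\sigma'\oplus\alpha=\sigma'$ and $\tau\oplus\alpha=\tau$, the word $y_0$ produces only states in $\{\sigma,\sigma',\tau\}$, and it produces $\tau$. Let $y$ be the word of states produced by $xw_1y_0x'$. ∎

**Proof of Lemma 7.**

1. *A repeatable set is conflict-free.* Suppose it contains a state $\sigma$ that opens an obligation and a state $\sigma'$ that is bad for it. Lemma 1 with $F=\{\sigma,\sigma'\}$ gives a compliant word producing $\sigma$ and $\sigma'$ consecutively. This is impossible.

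2. *If $D$ is repeatable and $\tau$ is a mixture of $D$, then $D\cup\{\tau\}$ is repeatable.* Take $uwywv\in L$ from Lemma 6 and put $s=yw$. Let $o$ be an obligation pending after $uws$ but not after $uw$. Both words end in $w$, so no state of $D$ is good for $o$ or opens it. Hence $\tau$ opens $o$, and $o$ remains pending from the first $\tau$ in $y$ through the whole final copy of $w$. By compliance, neither $\tau$ nor any state of $D$ is bad for $o$. Lemma 9, together with $uwv\in L$, shows that $(uw,s,v)$ is a witness for $D\cup\{\tau\}$.

3. Every state of the cube is reached from a state of $D$ by successive updates with single literals occurring in $D$. Each such update is a mixture of the states obtained so far, and it stays in the cube. By step 2 the cube is repeatable, and by step 1 it is conflict-free. ∎

**Proof of Lemma 8.** Call a reordering of $y$ *admissible* if it satisfies statements 1 and 2. The word $y$ itself is admissible, and every reordering produces only states of $K$. Number its positions $1,\dots,m$.

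Call an obligation *early* if no state of $K$ opens it, and *late* otherwise. Since $K$ is conflict-free, a late obligation has no bad state in $K$. For a given reordering, define:

- for an early obligation $o$, the first position $e_o$ with a good state, or $m+1$ if there is none; the positions before $e_o$ are *exposed* for $o$;
- for a late obligation $o$, the last position $e_o$ with a good state, or $0$ if there is none; the positions after $e_o$ are *exposed* for $o$.

Choose an admissible $y'$ that minimises the number of exposed positions, summed over all obligations. Subject to this, let it minimise the number of pairs of tasks that are out of left-to-right order.

Let $q$ be the number of obligations. Mark the positions $e_o$ that lie in $[1,m]$. Removing them leaves at most $q+1$ maximal intervals, called *stretches*. In each stretch, also mark the first position and, for each atom, the last task that mentions it. There are at most $q+(q+1)(|X|+1)$ marks, so it suffices to show that every descent involves a marked position.

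Suppose that unmarked positions $i$ and $i+1$ of a stretch $I$ form a descent. Let their annotations be $\beta$ and $\gamma$, and swap the two tasks. Write $\sigma_j$ for the states before the swap, and let $D=\{\sigma_j:j\in I\}$. Let $u_0$ and $v_0$ be the parts of the whole execution before and after $I$.

1. *Only states within $I$ change, and its last state does not.* Neither swapped task is the last in $I$ to mention any atom. So every atom they mention is written again later in $I$.

2. *Every new state is a mixture of $D$.* The first position of $I$ is marked, so $i-1\in I$. The new state at $i$ is $\sigma_{i-1}\oplus\gamma$, and $\gamma\subseteq\sigma_{i+1}$. At a position $j>i$, the new state can differ from $\sigma_j$ only by literals of $\beta$. It is therefore $\sigma_j\oplus\alpha$ for some $\alpha\subseteq\beta\subseteq\sigma_i$.

3. *For every new state $\tau$ there is a compliant word $u_0s_\tau v_0$, where $s_\tau$ is over $D\cup\{\tau\}$, contains $\tau$, and ends in the last state of $I$.* Let $w$ be the word of old states of $I$, so that $u_0wv_0\in L$. An obligation pending after $u_0w$ but not after $u_0$ is opened in $D$, and so has no bad state in $D$. By Lemma 9, $(u_0w,w,v_0)$ is a witness for $D$. Lemma 6 now gives $s_\tau$.

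4. *The swapped execution complies.* Fix an obligation $o$. Either all positions of $I$ are exposed for $o$ or none is. If they are, $D$ contains no good state for $o$.

   - **Early, not exposed.** A good state occurs in $y'$ before $I$, and no state of $K$ opens $o$. So $o$ is not pending anywhere in $I$, before or after the swap.
   - **Late, not exposed.** No state of $K$ is bad for $o$. An unchanged good state occurs in $y'$ after $I$ and erases any difference in the pending status.
   - **Early, exposed.** If $o$ is not pending after $u_0$, it is not pending anywhere in $I$ in either execution. Otherwise it is pending throughout $I$ in the old execution, so a new violation requires a new bad state $\tau$. Then $D\cup\{\tau\}$ has no good state for $o$, and $u_0s_\tau v_0$ violates $o$. This contradicts step 3.
   - **Late, exposed.** No state of $K$ is bad for $o$. A new violation thus requires that $o$ be pending at the end of $I$ only after the swap, and that this status lead to a violation in $v_0$ or at the end of the word. Since $D$ has no good state for $o$, the obligation is not pending after $u_0$. Hence a new state $\tau$ opens it. Then $o$ is pending after $u_0s_\tau$, and $v_0$ produces the same states as before. So $u_0s_\tau v_0$ violates $o$, again contradicting step 3.

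5. By steps 1 and 4, the swapped reordering is admissible. The states at the positions $e_o$ are unchanged, so the number of exposed positions does not increase. The number of pairs out of order decreases. This contradicts the choice of $y'$. ∎

**Proof of Theorem 6.** Let $N$ be the number of configurations of the monitor, and take a compliant execution.

1. Write it as $a_1\ell_1\cdots a_m\ell_m$, where each $a_i$ is a single task and $\ell_i$ extends to the last visit of the configuration reached after $a_i$. These configurations are distinct, so $m\le N$.

2. A nonempty $\ell_i$ returns the monitor to the same configuration. Domains only grow along a word, so the states produced by $\ell_i$ have a common domain. Their set $D_i$ contains the state before $\ell_i$. Replacing $\ell_i$ by its word of states shows that $D_i$ is repeatable.

3. By Lemma 7, the cube of $D_i$ is conflict-free. It is closed under updates by the letters of $\ell_i$, because each letter is a subset of the state it produces.

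4. Apply Lemma 8 to each nonempty $\ell_i$ in turn. Each application preserves compliance and all states outside that factor, so the hypotheses of the next application still hold. If $c$ is the constant of Lemma 8, the final execution has at most $N(c+2)$ descents. ∎

## C The Dichotomy

**Proof of Theorem 1.**

1. If there is no clock, boundedly many sweeps suffice by Theorem 5 or Theorem 6. Theorem 4 then gives linear time.

2. If there is a clock, Theorems 2 and 3 give the lower bounds.

3. An execution of an acyclic model contains each task at most once, so it can be guessed and checked in polynomial time. A model with loops translates, block by block, into a safe Petri net of linear size. We guess an execution one step at a time, storing only the marking and the monitor configuration. By Savitch's theorem, the problem is in **PSPACE**. Both upper bounds also hold when a framework of literals or formulae is part of the input.

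4. It remains to decide whether there is a clock. The automaton $\mathcal A(u,v,C)$ of Appendix A.1 depends on $u$ and $v$ only through the elements of $M$ that they induce. Hence all these automata can be listed. By step 1 of the proof of Lemma 2, the alphabets of the cycles are exactly the alphabets of the nonempty closed walks. These are computed by a reachability search that records the set of letters read. Definition 7 can then be checked for each $F\subseteq C$. ∎
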